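# The critical dimension of the least squares approximation in smooth regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized least squares approximation methods keep only the maximum likelihood estimator and the observed information. We ask how many parameters this reduction can carry. Consider a regression model with $n$ independent observations, $p$ parameters, sub-Gaussian covariates of known distribution, and a concave log-likelihood with bounded derivatives and non-degenerate information. We show that the two statistics are asymptotically sufficient if $p=o(n^{2/3})$. For the linear regression models in this class with symmetric covariates, the exponent is exact: when $\log^2n\ll p\ll n/\log^2n$, the loss in total variation has order $\min\{1,p^{3/2}/n\}$. In these linear models the Laplace approximation itself remains valid for $p=o(n^{2/3})$, beyond the usual range $p=o(n^{1/2})$, while the estimator alone has loss of order $\min\{1,p/\sqrt n\}$. Up to logarithmic factors, the same losses are obtained for a Cox type process and a volatility model with independently renewed symmetric covariates.

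## 1 Introduction

Most methods of sparse estimation add a penalty to a loss function. When the loss is a negative log-likelihood $-\ell_n(\theta)$, $\theta\in\mathbb R^p$, Wang and Leng (2007) proposed to replace it by its second order expansion at the maximum likelihood estimator $\tilde\theta$. This least squares approximation (LSA) leads to the objective function
$$
\hat G[(\theta-\tilde\theta)^{\otimes2}]+\mathrm{pen}(\theta),\qquad \hat G=-n^{-1}\partial_\theta^2\ell_n(\tilde\theta).
$$
Suzuki and Yoshida (2018) combined it with weighted $L^q$ penalties. For fixed $p$ they proved oracle properties and applied them to point processes and diffusion type processes. In the selection step of their P-O estimator, $\hat G$ is replaced by the identity matrix. Leng and Li (2010) studied oracle properties for diverging $p$, and Zhu, Li and Wang (2021) used the LSA to combine distributed data sets.

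Whatever the penalty, such an objective function summarizes the likelihood by one of the statistics
$$
T_2=(\tilde\theta,\hat G),\qquad T_1=\tilde\theta .
$$
The question common to all these methods is therefore whether the summary is asymptotically sufficient. If it is, every procedure based on the full data can be reproduced from it.

For fixed $p$ the answer is classical. Fisher (1925) observed that the second derivative of the log-likelihood recovers information lost by $\tilde\theta$. Asymptotic sufficiency and its higher order versions were developed by Le Cam (1956), Pfanzagl (1972) and Michel (1978).

For growing $p$, the closest results concern the Laplace approximation, which uses exactly $T_2$. Its error in total variation is $O(p/\sqrt n)$, and there are models in which this order is attained (Katsevich 2023a, 2023b; Kasprzak, Giordano and Broderick 2022; see also Spokoiny 2024). Refinements use sample derivatives of order three or higher, which the LSA discards (Durante, Pozza and Szabó 2024; Katsevich and Katsevich 2026). The quantity $p^{3/2}/n$ appears in Portnoy (1988) and Mammen (1989), in limit theorems for real-valued statistics such as a likelihood ratio or a linear contrast. Those theorems do not imply sufficiency.

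In this paper we consider regression models with independent observations, sub-Gaussian covariates of known distribution, and a concave log-likelihood with bounded derivatives and non-degenerate information. We prove that $T_2$ is asymptotically sufficient when $p=o(n^{2/3})$. For the linear regression models in this class with symmetric covariates, and for $\log^2n\ll p\ll n/\log^2n$, we determine the order of the loss $\eta$ defined in Section 2:
$$
\eta(T_2)\asymp\min\Big\{1,\frac{p^{3/2}}n\Big\},\qquad
\eta(T_1)\asymp\min\Big\{1,\frac p{\sqrt n}\Big\}.
$$
Thus keeping the observed information raises the critical dimension from $n^{1/2}$ to $n^{2/3}$. Below $n^{2/3}$, the plain quadratic approximation reproduces the posterior distribution in these linear models for every prior, on average over that prior. Above $n^{2/3}$, no function of $(\tilde\theta,\hat G)$ does so.

The classical proofs bound the Taylor remainder uniformly near $\tilde\theta$. Even after centering, that bound is of order $p^2/n$, and it is useless beyond $n^{1/2}$. We show instead that the remainder *at the true parameter* is almost deterministic. The Efron–Stein inequality, applied to the square root of a density ratio, turns this into a bound in total variation. For the converse, we use the fact that $T_2$ cannot distinguish $\theta$ from its mirror image $2\tilde\theta-\theta$. A discrete integration by parts, in the manner of Stein's method and Malliavin calculus, shows that the full likelihood can. Both arguments rest on a leave-one-out expansion, a device familiar from El Karoui et al. (2013).

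The lower bounds use the whole parameter space $\mathbb R^p$, so larger $p$ may be admissible if the parameter is known to be very sparse. Serially dependent covariates are not treated.

Section 2 defines the model and the loss of information. The results for $T_2$ and $T_1$ are stated in Sections 3 and 4, and proved in Section 5. Sections 6 and 7 give applications to stochastic processes.

## 2 Definition of the loss of information

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $n\ge3$. The covariate $x_i\in\mathbb R^p$ has a known distribution $\nu$. Given $x_i$, the response $y_i\in\mathbb R$ has density $\exp L(y,x_i\cdot\theta)$ with respect to a $\sigma$-finite measure $\mu$, where $\exp L(\cdot,t)$ is a probability density for every $t\in\mathbb R$. The parameter belongs to a Borel set $\Theta\subset\mathbb R^p$. We denote the distribution of the data by $P_\theta$ and put
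$$
\ell_n(\theta)=\sum_{i=1}^nL(y_i,x_i\cdot\theta).
$$
Let $\tilde\theta$ be the maximizer of $\ell_n$ over $\mathbb R^p$. If there is no unique maximizer, $T_1$ and $T_2$ take a separate value which records this fact.

**Example 1.** In logistic regression, $y\in\{0,1\}$ and $L(y,t)=yt-\log(1+e^t)$.

**Example 2.** In linear regression, $y_i=x_i\cdot\theta+\epsilon_i$, where $\epsilon_i$ is independent of $x_i$ and has density $e^{-\rho}$. Here $L(y,t)=-\rho(y-t)$ and we take $\Theta=\mathbb R^p$.

Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. For a prior $\pi$ on $\Theta$, let $\Pi$ be the posterior distribution, and let $E_\pi$ be expectation under the joint distribution of the parameter and the data.

**Definition 1.** For a statistic $T$, put
$$
\eta(T)=\inf_{(Q_\theta)}\sup_{\theta\in\Theta}\mathrm{TV}(P_\theta,Q_\theta),\qquad
\eta^*(T)=\sup_\pi\inf_KE_\pi\big[\mathrm{TV}(\Pi,K(\cdot\,|\,T))\big].
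$$
The first infimum is over families of probability measures whose densities have the form $g(\theta,T)h(z_1,\dots,z_n)$ with measurable $g,h$. Thus $T$ is sufficient for $(Q_\theta)$. The second infimum is over Markov kernels. We call $T$ *asymptotically sufficient* if $\eta(T)\to0$.

The quantity $\eta$ is a version of the insufficiency of Le Cam (1974). It should be distinguished from his deficiency, for which we claim no lower bound.

If $\mathbb P$ and $\mathbb Q$ are two distributions of a pair $(\xi,\zeta)$, comparison of both with $\mathbb P(d\zeta)\mathbb Q(d\xi|\zeta)$ gives
$$
E_{\mathbb P}\big[\mathrm{TV}(\mathbb P(d\xi|\zeta),\mathbb Q(d\xi|\zeta))\big]\le2\,\mathrm{TV}(\mathbb P,\mathbb Q).\tag{2.1}
$$
Hence $\eta^*(T)\le2\eta(T)$. We will bound $\eta$ from above and $\eta^*$ from below.

## 3 Results for the least squares approximation

We consider the following conditions, where $B\ge2$.

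**Assumption 1.** $\int\exp\{(x\cdot w)^2/B^2\}\,\nu(dx)\le2$ for every unit vector $w$.

**Assumption 2.** For every $y$, the function $L(y,\cdot)$ is concave and of class $C^5$. Its derivatives of orders $1,\dots,5$ are bounded by $B$ in absolute value.

**Assumption 3.** $\Gamma_\theta:=-E_\theta[\partial_t^2L(y_1,x_1\cdot\theta)\,x_1^{\otimes2}]\ge B^{-1}I_p$ for every $\theta\in\Theta$.

Suppose that the covariates are uniformly sub-Gaussian with uniformly positive definite second moments. Then these conditions hold in Example 1 when $\Theta$ is a ball of fixed radius about the origin. They hold in Example 2 for logistic, hyperbolic and hyperbolic secant errors.

Throughout, $C,C_j,R$ and $c,c_j$ are positive constants depending only on $B$. They and their reciprocals are bounded by a universal power of $B$. Constants $C$ and $c$ may change from line to line.

Let $\Gamma^{(3)}_\theta=E_\theta[\partial_t^3L(y_1,x_1\cdot\theta)\,x_1^{\otimes3}]$. This tensor does not depend on the data.

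**Theorem 1 (Asymptotic sufficiency).** Under Assumptions 1–3, if $p\ge\log^2n$, then
$$
\eta(T_2)\le Cp^{3/2}/n .
$$
When $p^{3/2}/n\le c$, this bound is achieved by the measures $Q_\theta$ with densities proportional to
$$
\exp\Big\{\ell_n(\tilde\theta)-\frac n2\hat G[(\theta-\tilde\theta)^{\otimes2}]+\frac n6\Gamma^{(3)}_\theta[(\theta-\tilde\theta)^{\otimes3}]\Big\}\,1_{\{|\theta-\tilde\theta|\le R\sqrt{p/n}\}}.\tag{3.1}
$$
The normalizing constant may depend on $\theta$, and (3.1) is zero when $\tilde\theta$ is undefined.

**Remark.** The proof uses $p$ only as an upper bound for the dimension, so a smaller $p$ can be replaced by $\lceil\log^2n\rceil$. For fixed $B$, therefore, $T_2$ is asymptotically sufficient whenever $p=o(n^{2/3})$.

The conditional distribution of the data given $T_2$ under $Q_\theta$ is free of $\theta$. Take any estimator or selection rule, with any penalty and any data-driven tuning, and apply it to a sample from this conditional distribution. The result is a randomized function of $T_2$. Its distribution is within $Cp^{3/2}/n$ of that of the original procedure, uniformly in $\theta$.

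In linear regression the cubic correction often vanishes. Define
$$
\Pi^{\rm LSA}(d\theta)\propto\exp\Big\{-\frac n2\hat G[(\theta-\tilde\theta)^{\otimes2}]\Big\}\pi(d\theta).
$$
A distance involving an undefined distribution is counted as $1$.

**Theorem 2 (Validity of the quadratic approximation).** In Example 2, suppose that Assumptions 1–3 hold, that $p\ge\log^2n$, and that $E[\rho'''(\epsilon_1)]E[x_1^{\otimes3}]=0$. Then, for every probability measure $\pi$ on $\mathbb R^p$,
$$
E_\pi\big[\mathrm{TV}(\Pi,\Pi^{\rm LSA})\big]\le Cp^{3/2}/n .
$$
For the posterior with respect to Lebesgue measure,
$$
\sup_\theta E_\theta\big[\mathrm{TV}\big(\Pi,N_p(\tilde\theta,(n\hat G)^{-1})\big)\big]\le Cp^{3/2}/n .
$$

The moment condition holds if either the errors or the covariates are symmetric. Since $\pi$ is arbitrary, the first bound covers spike-and-slab priors and the resulting posterior probabilities of all submodels.

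For the converse we add one condition.

**Assumption 4.** In Example 2, $x_1$ and $-x_1$ have the same distribution, and
$$
\min_{b\in\mathbb R}E[(\rho'''(\epsilon_1)-b\rho'(\epsilon_1))^2]\ge B^{-1}.
$$

For a fixed $\rho$ satisfying Assumption 2, the inequality holds automatically once $B$ is large. Indeed, $\rho'$ is bounded, monotone and non-constant, and no such function solves $\psi''=b\psi$. Gaussian errors, for which $T_2$ is exactly sufficient, are excluded by Assumption 2.

**Theorem 3 (Critical dimension).** In Example 2, suppose that Assumptions 1–4 hold and that $C\log^2n\le p\le cn/\log^2n$. Then
$$
\eta^*(T_2)\ge c\min\{1,p^{3/2}/n\}.
$$
Consequently, for fixed $B$ and $p$ in this range, both $\eta(T_2)$ and $\eta^*(T_2)$ have order $\min\{1,p^{3/2}/n\}$, and $T_2$ is asymptotically sufficient if and only if $p=o(n^{2/3})$.

## 4 Identity coefficient matrix

With $I_p$ in place of $\hat G$, the quadratic term separates over the coordinates, and only $T_1=\tilde\theta$ is retained. The next theorem gives the cost of this simplification.

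**Theorem 4.**

(a) Under the conditions of Theorem 1, $\eta(T_1)\le Cp/\sqrt n$.

(b) Under the conditions of Theorem 3, $\eta^*(T_1)\ge c\min\{1,p/\sqrt n\}$.

In the setting of Theorem 3, if $n^{1/2}\ll p\ll n^{2/3}$, then $T_2$ is asymptotically sufficient and $T_1$ is not.

## 5 Proofs

### Preliminary lemmas

Fix $\theta\in\Theta$ and write $P,E,\Gamma$ for $P_\theta,E_\theta,\Gamma_\theta$. All bounds are uniform in $\theta$. Put
$$
a=\sqrt{p/n},\qquad\sigma_k=\sqrt n\,a^{k+1}=\sqrt p\,a^k\quad(k=1,2),
$$
so that $\sigma_1=p/\sqrt n$ and $\sigma_2=p^{3/2}/n$. We work under
$$
p\ge\log^2n,\qquad a\log n\le c,\tag{5.1}
$$
with $c$ as small as needed. In particular $n\ge c^{-2}$.

For the lower bounds, (5.1) is assumed. For the upper bounds we may suppose that $\sigma_k\le c$, as they are trivial otherwise. Then (5.1) follows from $\sigma_2\le\sigma_k$ and $a\log n\le3\sigma_2^{1/3}$.

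Let
$$
f_i(t)=L(y_i,x_i\cdot\theta+t),\qquad\mathbb H_m(u)=\sum_{i\le m}f_i(x_i\cdot u),\qquad\mathbb U=\{u:|u|\le Ra\}.
$$
Let $\delta_m$ be the maximizer of $\mathbb H_m$, with $\delta_m=0$ if there is no unique one. Thus $\delta_n=\tilde\theta-\theta$ when $\tilde\theta$ is defined. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

For $A\subset\{1,\dots,n\}$ and a unit vector $w$, we have $E\exp\{\sum_{i\in A}(x_i\cdot w)^2/B^2\}\le2^{|A|}$. Take a union bound over $A$ and over a $1/2$-net of the sphere. For each $\kappa\ge1$, with probability at least $1-e^{-\kappa p}$,
$$
\Big\|\sum_{i\in A}x_i^{\otimes2}\Big\|\le C\Big(\kappa p+|A|\log\frac{en}{|A|}\Big)\quad\text{for all }A\ne\emptyset.\tag{5.2}
$$
For $\kappa=1$ this gives $\|\sum_ix_i^{\otimes2}\|\le Cn$ and $\max_i|x_i|\le C_0\sqrt p$.

**Lemma 1.** One can choose $R\ge8B$ so that the following holds for $m\in\{n-2,n-1\}$. There is an event $\mathcal E_m\in\sigma(z_1,\dots,z_m)$, with $P[\mathcal E_m^c]\le3e^{-p}$, on which

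(i) (5.2) holds with $\kappa=1$ for $A\subset\{1,\dots,m\}$;

(ii) $-\partial^2\mathbb H_m\ge\frac n{2B}I_p$ on $\mathbb U$, the maximizer of $\mathbb H_m$ exists and is unique, and $|\delta_m|\le Ra/2$.

If also $|x_{m+1}|\le C_0\sqrt p$, then (ii) holds for $m+1$ and $|\delta_{m+1}-\delta_m|\le C\sqrt p/n$. Moreover, with $\lambda=\min\{p,c_1a^{-2}\}\ge\log^2n$,
$$
P\Big[\max_{i\le n}|x_i\cdot\delta_n|>1\Big]\le6ne^{-\lambda}.\tag{5.3}
$$

*Proof.* The vectors $f_i'(0)x_i$ are centered and sub-Gaussian, and the variables $f_i''(0)(x_i\cdot w)^2$ are sub-exponential. By Bernstein's inequality and a net argument, each of the bounds
$$
|\partial\mathbb H_m(0)|\le C_1na,\qquad\|\partial^2\mathbb H_m(0)+m\Gamma\|\le Cna
$$
fails with probability at most $e^{-p}$, where $C_1\ge1$. Let $\mathcal E_m$ be the event on which both bounds and (i) hold, and take $R=8BC_1$.

For $u\in\mathbb U$, the set $A=\{i\le m:|x_i\cdot u|>\sqrt a\}$ has at most $Cna$ elements. Use $|f_i''(x_i\cdot u)-f_i''(0)|\le B\sqrt a$ outside $A$, and (5.2) on $A$. This gives
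$$
\|\partial^2\mathbb H_m(u)-\partial^2\mathbb H_m(0)\|\le Cn(\sqrt a+a\log n).
$$
The Hessian bound in (ii) now follows from (5.1). It also holds for $\mathbb H_{m+1}$, because $f_{m+1}$ is concave.

If $|x_{m+1}|\le C_0\sqrt p$, then $|\partial\mathbb H_{m+1}(0)|\le2C_1na$. Concavity and the Hessian bound show that each of the two functions has a unique maximizer, of norm at most $4BC_1a=Ra/2$. Since $|\partial\mathbb H_m(\delta_{m+1})|\le B|x_{m+1}|$, we obtain $|\delta_{m+1}-\delta_m|\le C\sqrt p/n$.

On these events with $m=n-1$, we have $|x_n\cdot\delta_n|\le|x_n\cdot\delta_{n-1}|+Ca^2$. Given the first $n-1$ observations, $|x_n\cdot\delta_{n-1}|$ exceeds $1/2$ with probability at most $2e^{-c_1/a^2}$. Exchangeability gives (5.3). ∎

Let $k\in\{1,2\}$. A function $\phi(z,t)$ is *admissible of order $k$* if it is $C^3$ in $t$, vanishes for $|t|\ge2$, and satisfies
$$
\big|\partial_t^j\{\phi(z,t)-\beta(z)t^{k+1}\}\big|\le C|t|^{k+2-j}\qquad(0\le j\le3,\ t\in\mathbb R)\tag{5.4}
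$$
for some $\beta$ with $|\beta|\le C$. It follows that $|\partial_t^j\phi|\le C\min\{1,|t|^{k+1-j}\}$ for $j\le2$, and that $|\partial_t^3\phi|\le C$. For $m\in\{n-1,n\}$, put
$$
Z_m(u)=\sum_{i\le m}\phi(z_i,x_i\cdot u)-nE[\beta(z_1)(x_1\cdot u)^{k+1}].
$$

**Lemma 2.** Let $\phi$ be admissible of order $k$.

(a) For $\kappa\ge1$, $\sup_{\mathbb U}|\partial Z_m|\le C\kappa na^{k+1}$ with probability at least $1-e^{-\kappa p}$.

(b) $\sup_{\mathbb U}\|\partial^2Z_m\|\le Cna^k\log n$ with probability at least $1-2e^{-p}$.

*Proof.* By (5.4) and $na\ge1$, we have $|E\,\partial Z_m|\le Cna^{k+1}$ and $\|E\,\partial^2Z_m\|\le Cna^k$ on $\mathbb U$. It remains to bound the centered sums.

(a) We use the following consequence of Theorem 3.5 of Dirksen (2015). Let $V_s$ be a continuous process on a subset of the ball of radius $2$ in $\mathbb R^d$, with $V_0=0$. Suppose that
$$
P\big[|V_s-V_{s'}|>|s-s'|(A_1\sqrt r+A_2r)\big]\le2e^{-r}\qquad(r>0).
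$$
Then, for $r\ge1$, with probability at least $1-e^{-r}$, $\sup|V_s|$ is at most a universal multiple of $A_1\sqrt{d+r}+A_2(d+r)$.

For $|v|,|w|\le1$, let $g_{v,w}(z)=\partial_t\phi(z,Ra\,x\cdot v)\,(x\cdot w)$. Then
$$
|g_{v,w}-g_{\bar v,\bar w}|\le CaM\big\{|x\cdot(v-\bar v)||x\cdot w|+|x\cdot\bar v||x\cdot(w-\bar w)|\big\},
$$
where $M=\min\{1,(a|x\cdot v|+a|x\cdot\bar v|)^{k-1}\}$. We have $M\le1$ and $EM^4\le Ca^{4k-4}$. The expression in braces has sub-exponential norm at most $CD$, where $D=|v-\bar v|+|w-\bar w|$. By the Cauchy–Schwarz inequality,
$$
E|g_{v,w}-g_{\bar v,\bar w}|^j\le j!\,(Ca^kD)^2(CaD)^{j-2}\qquad(j\ge2).
$$
Bernstein's inequality gives the increment condition for the centered sums of $g_{v,w}$, with $A_1=C\sqrt n\,a^k$ and $A_2=Ca$. Their supremum is therefore at most $C(a^k\sqrt{n\kappa p}+a\kappa p)\le C\kappa na^{k+1}$ with the stated probability.

(b) For fixed $u\in\mathbb U$ and a unit vector $w$, the $j$-th absolute moment of $\partial_t^2\phi(z,x\cdot u)(x\cdot w)^2$ is at most $j!\,(Ca^{k-1})^2C^{j-2}$. Apply Bernstein's inequality on an $n^{-3}$-net of $\mathbb U$ and a $1/4$-net of the sphere. With probability at least $1-e^{-p}$, all the deviations are at most
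$$
C\big(a^{k-1}\sqrt{np\log n}+p\log n\big)\le Cna^k\log n .
$$
When $\max_{i\le m}|x_i|\le C_0\sqrt p$, the map $u\mapsto\partial^2Z_m(u)$ has Lipschitz constant at most $Cnp^{3/2}$. So the bound extends from the net to $\mathbb U$. ∎

Let $\mathcal E$ be the intersection of $\mathcal E_{n-1}$ with the two events of Lemma 2 for $m=n-1$ and $\kappa=1$. Put $\mathcal F=\mathcal E\cap\{|x_n|\le C_0\sqrt p\}$, so that $P[\mathcal F^c]\le7e^{-p}$. Let $E_n$ denote integration over $z_n$ alone. The next lemma describes the effect of adding one observation.

**Lemma 3.** Let $W=Z_n(\delta_n)-Z_{n-1}(\delta_{n-1})$. On $\mathcal F$,
$$
W=\beta(z_n)(x_n\cdot\delta_{n-1})^{k+1}+f_n'(0)\,x_n\cdot v+\mathcal R,\tag{5.5}
$$
where $v$ depends only on $z_1,\dots,z_{n-1}$, $|v|\le Ca^{k+1}$, and $E_n[\mathcal R^41_{\mathcal F}]^{1/4}\le Ca^{k+2}\log n$. Moreover,
$$
E_n[W^41_{\mathcal F}]^{1/4}\le Ca^{k+1},\qquad|W|\le C(x_n\cdot\delta_{n-1})^2+Ca\sigma_k\ \text{ on }\mathcal F.\tag{5.6}
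$$

*Proof.* We work on $\mathcal F$, and $L^4$ norms refer to $E_n[\,\cdot\,1_{\mathcal F}]$. Put
$$
H=-\partial^2\mathbb H_{n-1}(\delta_{n-1}),\quad b=f_n'(x_n\cdot\delta_n),\quad\Delta=\delta_n-\delta_{n-1},\quad\Delta_1=bH^{-1}x_n .
$$
Both $\Delta$ and $\Delta_1$ have norm at most $C\sqrt p/n$. Hence $\delta_{n-1}+\Delta_1\in\mathbb U$ and $|x_n\cdot\Delta|\le Ca^2$.

Let $\omega=\max_{i<n}|x_i\cdot H^{-1}x_n|$. Since $|H^{-1}x_i|\le C\sqrt p/n$, the $L^4$ norm of $\omega$ is at most $C\sqrt{p\log n}/n$. The likelihood equation gives $\partial\mathbb H_{n-1}(\delta_n)=-bx_n$, and Taylor's formula gives
$$
|\partial\mathbb H_{n-1}(\delta_{n-1}+\Delta_1)+bx_n|\le B\sup_{|w|=1}\sum_{i<n}(x_i\cdot\Delta_1)^2|x_i\cdot w|\le C\omega n|\Delta_1|.
$$
By strong concavity on $\mathbb U$, it follows that $|\Delta-\Delta_1|\le C\omega\sqrt p/n$.

Set $v=H^{-1}\partial Z_{n-1}(\delta_{n-1})$. Lemma 2(a) gives $|v|\le Ca^{k+1}$. Since
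$$
W=\phi(z_n,x_n\cdot\delta_n)+Z_{n-1}(\delta_n)-Z_{n-1}(\delta_{n-1}),\tag{5.7}
$$
the remainder $\mathcal R$ is the sum of four terms.

1. The term $\phi(z_n,x_n\cdot\delta_n)-\beta(z_n)(x_n\cdot\delta_{n-1})^{k+1}$ has $L^4$ norm at most $Ca^{k+2}$, by (5.4) and $|x_n\cdot\Delta|\le Ca^2$.
2. The term $Z_{n-1}(\delta_n)-Z_{n-1}(\delta_{n-1})-\partial Z_{n-1}(\delta_{n-1})\cdot\Delta$ is bounded by $Cna^k(\log n)p/n^2=Ca^{k+2}\log n$, by Lemma 2(b).
3. The term $\partial Z_{n-1}(\delta_{n-1})\cdot(\Delta-\Delta_1)$ has $L^4$ norm at most $Ca^{k+3}\sqrt{\log n}$.
4. The term $(b-f_n'(0))\,x_n\cdot v$ has $L^4$ norm at most $Ca^{k+2}$.

This proves (5.5), and the first bound in (5.6) follows. The second follows from (5.7), because $|\phi|\le Ct^2$ and $|\Delta|\sup_{\mathbb U}|\partial Z_{n-1}|\le C\sqrt p\,a^{k+1}=Ca\sigma_k$. ∎

In what follows, $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

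### Proof of Theorems 1 and 4(a)

Let $k=2$ for Theorem 1 and $k=1$ for Theorem 4(a). Assume $\sigma_k\le c$. Define the Taylor remainder
$$
r(z_i,t)=f_i(0)-\sum_{j=0}^k\frac{(-t)^j}{j!}f_i^{(j)}(t).
$$
Then $|r|\le Bt^2$ and $\partial_tr=-(-t)^kf_i^{(k+1)}(t)/k!$. Therefore $\phi=\chi r$ is admissible of order $k$, with $\beta(z_i)=(-1)^{k+1}f_i^{(k+1)}(0)/(k+1)!$.

Define $Z^*$ in the same way as $Z_n$, with $r$ in place of $\phi$. Put
$$
F=e^{-Z^*(\delta_n)/2}\,1_{\{\tilde\theta\text{ is defined},\ \delta_n\in\mathbb U\}},\qquad F_0=e^{-Z_{n-1}(\delta_{n-1})/2}\,1_{\mathcal E}.
$$
By the likelihood equation, $\sum_i(x_i\cdot\delta_n)f_i'(x_i\cdot\delta_n)=0$. Hence $F^2e^{\ell_n(\theta)}$ equals (3.1) if $k=2$. If $k=1$, it equals
$$
\exp\Big\{\ell_n(\tilde\theta)-\frac n2\Gamma_\theta[(\theta-\tilde\theta)^{\otimes2}]\Big\}1_{\{|\theta-\tilde\theta|\le Ra\}}.
$$
We will see that $0<EF^2<\infty$. The measures $dQ_\theta=F^2dP_\theta/EF^2$ then factorize through $T_k$. The Hellinger affinity of $P_\theta$ and $Q_\theta$ is $EF/(EF^2)^{1/2}$, so
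$$
\mathrm{TV}(P_\theta,Q_\theta)^2\le\frac{\mathrm{Var}\,F}{EF^2}\le\frac{nE(F-F_0)^2}{EF^2}.\tag{5.8}
$$
The last step uses the symmetry of $F$ and the Efron–Stein inequality. The latter states that $\mathrm{Var}\,F\le\sum_iE(F-F_i)^2$ for any square integrable $F_i$ not depending on $z_i$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1).

*The main event.* Let $\mathcal G=\mathcal F\cap\{\max_i|x_i\cdot\delta_n|\le1\}$. By (5.3), $P[\mathcal G^c]\le e^{-\lambda/2}$. On $\mathcal G$ we have $F=F_0e^{-W/2}$, and so $(F-F_0)^2\le F_0^2W^2e^{|W|}$.

Since $a$ and $\sigma_k$ are small, (5.6) and Assumption 1 give $E_n[e^{2|W|}1_{\mathcal F}]\le4$. By the Cauchy–Schwarz inequality and (5.6),
$$
nE[(F-F_0)^21_{\mathcal G}]\le Cna^{2k+2}EF_0^2=C\sigma_k^2EF_0^2.\tag{5.9}
$$

*The exceptional event.* Let $S=\sup_{\mathbb U}\max\{|Z^*|,|Z_{n-1}|\}$. Since $Z_m(0)=0$, the event of Lemma 2(a) implies $\sup_{\mathbb U}|Z_m|\le C\kappa pa^k$.

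For $u\in\mathbb U$, let $A=\{i:|x_i\cdot u|>1\}$ and $s=\sum_{i\in A}(x_i\cdot u)^2$. Then $|Z^*(u)-Z_n(u)|\le Bs$ and $|A|\le s$. On the event (5.2) we have $s\le Ca^2(\kappa p+s\log n)$, and thus $s\le C\kappa pa^2$. Consequently, with $M=C_2pa^k$,
$$
P[S>\kappa M]\le3e^{-\kappa p}\qquad(\kappa\ge1).
$$
Now $M/p=C_2a^k$ and $Ma^2=C_2\sigma_k\sigma_2$ are both small, so $M\le\lambda/100$. Summing the tail bound gives $Ee^{2S}\le2e^{2M}$. We also have $EF_0^2\ge e^{-M}/2$. Since $F^2$, $F_0^2$ and $(F-F_0)^2$ are at most $e^S$, they are integrable, and
$$
nE[(F-F_0)^21_{\mathcal G^c}]\le2ne^{M-\lambda/4}\le4ne^{-\lambda/5}EF_0^2\le\sigma_k^2EF_0^2.\tag{5.10}
$$
The last inequality uses $\lambda\ge\log^2n$ and $\sigma_k\ge1/n$.

By (5.9) and (5.10), $nE(F-F_0)^2\le C\sigma_k^2EF_0^2$. In particular $0<EF_0^2\le4EF^2$. Now (5.8) gives $\mathrm{TV}(P_\theta,Q_\theta)\le C\sigma_k$. ∎

### Proof of Theorem 2

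Assume $\sigma_2\le c$. Here $\Gamma_\theta^{(3)}=0$. Let $\mathcal A$ be the event that $\tilde\theta$ is defined and $\hat G\ge I_p/(2B)$. By Lemma 1, $P[\mathcal A^c]\le4e^{-p}$. Consider the unnormalized density
$$
1_{\mathcal A}\exp\Big\{\ell_n(\tilde\theta)-\frac n2\hat G[(\theta-\tilde\theta)^{\otimes2}]\Big\}.\tag{5.11}
$$
Let $X$ be the design matrix, which has rank $p$ on $\mathcal A$. Write the response vector as $y^\perp+Xb$, with $y^\perp$ orthogonal to the columns of $X$. A translation of $b$ translates $\tilde\theta$ and leaves $\ell_n(\tilde\theta)$ and $\hat G$ unchanged. So, under (5.11), the conditional distribution of $\theta-\tilde\theta$ given $(X,y^\perp)$ is $N_p(0,(n\hat G)^{-1})$.

Since $R^2/(2B)\ge5$, this distribution gives mass at most $P[\chi_p^2>5p]\le e^{-p}$ to $\mathbb U^c$. Hence (5.11) has finite mass, which by translation does not depend on $\theta$. Let $Q_\theta^*$ be its normalization. Then $Q_\theta^*(\,\cdot\,|\,\delta_n\in\mathbb U)=Q_\theta(\,\cdot\,|\,\mathcal A)$, and Theorem 1 gives
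$$
\mathrm{TV}(P_\theta,Q_\theta^*)\le\mathrm{TV}(P_\theta,Q_\theta)+Q_\theta[\mathcal A^c]+e^{-p}\le C\sigma_2 .
$$
The posterior distribution for the family $(Q^*_\theta)$ is $\Pi^{\rm LSA}$. So (2.1) gives the first assertion.

Under $P_\theta$, the conditional density of $\theta-\tilde\theta$ given $(X,y^\perp)$ is proportional to $u\mapsto\exp\ell_n(\tilde\theta+u)$, as in Fisher (1934). This is the posterior for Lebesgue measure, centered at $\tilde\theta$. Applying (2.1) to $P_\theta$ and $Q^*_\theta$, conditionally on $(X,y^\perp)$, gives the second assertion. ∎

### Proof of Theorem 3

Let $\Lambda=\ell_n(\theta)-\ell_n(\theta+2\delta_n)$ be the log-likelihood ratio between the true value and its mirror image. It is a function of the covariates and errors alone.

**Lemma 4.** For $\tau\ge p^{-1/4}$, we have $P[|\Lambda|\le\tau\sigma_2]\le C(\tau+a\log n)$.

*Proof.* Here $f_i(t)=-\rho(\epsilon_i-t)$. The function
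$$
\phi(z_i,t)=\chi(t)\{f_i(0)-f_i(2t)+2tf_i'(t)\}
$$
is admissible of order $2$, with $\beta(z_i)=-\rho'''(\epsilon_i)/3$. The centering term in $Z_m$ vanishes because $\nu$ is symmetric. Write $Z=Z_n(\delta_n)$ and $Z_0=Z_{n-1}(\delta_{n-1})$. By the likelihood equation, $\Lambda=Z$ outside the event in (5.3).

Let $h=-\rho'''/3-b_0\rho'$, where $b_0$ is chosen so that $E[h(\epsilon_1)\rho'(\epsilon_1)]=0$. Since $E\rho'(\epsilon_1)^2=E\rho''(\epsilon_1)\ge c$, we have $|h|\le C$. By Assumption 4, $E[h(\epsilon_1)\beta(z_1)]=Eh(\epsilon_1)^2\ge c$.

Let $\delta^{(i)}$ and $\delta^{(ij)}$ be the versions of $\delta_n$ computed without $z_i$, and without $z_i,z_j$. Replace each by $0$ if it lies outside $\mathbb U$. Define
$$
\xi_i=h(\epsilon_i)(x_i\cdot\delta^{(i)})^3,\qquad\xi_{ij}=h(\epsilon_i)(x_i\cdot\delta^{(ij)})^3,\qquad V=\sum_{i=1}^n\xi_i .
$$
By the symmetry of $\nu$, both $\xi_i$ and $\xi_{ij}$ integrate to zero over $z_i$. Also, $\xi_{ij}$ does not depend on $z_j$. Hence, for $i\ne j$, Lemma 1 gives
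$$
E[\xi_i\xi_j]=E[(\xi_i-\xi_{ij})(\xi_j-\xi_{ji})]\le Ca^4E|\delta^{(i)}-\delta^{(ij)}|^2\le Ca^4p/n^2 .
$$
Together with $E\xi_i^2\le Ca^6$, this yields $EV^2\le C\sigma_2^2$.

Put $s=\tau\sigma_2$ and $\varphi=\tanh$. By exchangeability and $E_n\xi_n=0$,
$$
C\sigma_2\ge E[V\varphi(Z/s)]=nE\big[\xi_n\{\varphi(Z/s)-\varphi(Z_0/s)\}\big].\tag{5.12}
$$
The event $\mathcal F^c$ contributes at most $Cna^3e^{-p/2}\le\sigma_2$ in absolute value. On $\mathcal F$, the expression in braces differs from $\varphi'(Z_0/s)W/s$ by at most $W^2/s^2$.

The second term of (5.5) is orthogonal to $\xi_n$ by the choice of $h$. Therefore, on $\mathcal E$,
$$
E_n[\xi_nW1_{\mathcal F}]\ge c|\delta_{n-1}|^6-Ca^7\log n,\qquad E_n[|\xi_n|W^21_{\mathcal F}]\le Ca^9 .
$$
Here we used $E(x_1\cdot u)^6\ge c|u|^6$. Removing the indicator from the two main terms costs at most $Ca^6e^{-p/2}$, which has been absorbed. Insert these bounds in (5.12) and divide by $na^6/s=\sigma_2/\tau$. Since $a^3/s=1/(\tau\sqrt n)\le\tau$, we obtain
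$$
E\big[1_{\mathcal E}\,(|\delta_{n-1}|/a)^6\,\varphi'(Z_0/s)\big]\le C(\tau+a\log n).\tag{5.13}
$$

The variable $|\partial\mathbb H_{n-1}(0)|^2$ has mean $(n-1)\operatorname{tr}\Gamma\ge cnp$ and variance at most $C(np^2+n^2p)$. On $\mathcal E$ it is at most $Cn^2|\delta_{n-1}|^2$. By Chebyshev's inequality, $|\delta_{n-1}|\ge ca$ outside an event of probability $C/p$.

As $\varphi'$ is positive and bounded below on $[-2,2]$, (5.13) gives $P[|Z_0|\le2s]\le C(\tau+a\log n)$. Finally, $P[|W|>s]\le Ca^3/s+7e^{-p}\le C\tau$, and the probability in (5.3) is at most $\tau$. This proves the lemma. ∎

We turn to the theorem. Take the prior $\pi=N_p(0,\gamma^2I_p)$ and let $\gamma\to\infty$ with $n$ and $p$ fixed. Let $\mathbb P$ be the joint distribution of the parameter and the data. Let $\iota$ be the involution which keeps the data and replaces $\theta$ by $\theta^\dagger=2\tilde\theta-\theta$. If $\tilde\theta$ is undefined, put $\theta^\dagger=\theta$.

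First we show that $T_2$ does not distinguish $\theta$ from $\theta^\dagger$. Consider the map
$$
(\theta,X,\epsilon)\mapsto(\theta+2\delta_n(X,\epsilon),-X,\epsilon).
$$
It changes the distribution of $(\theta,X,\epsilon)$ by $o(1)$ in total variation, because $\nu$ is symmetric and $\pi$ becomes insensitive to each fixed translation. Since $\delta_n(-X,\epsilon)=-\delta_n(X,\epsilon)$, it leaves $\tilde\theta$ and $\hat G$ unchanged. So the distributions of $(\theta,T_2)$ and $(\theta^\dagger,T_2)$ under $\mathbb P$ differ by $o(1)$.

Given a kernel $K$, let $\mathbb Q$ have the same data marginal as $\mathbb P$, with $\theta$ drawn from $K(\cdot\,|\,T_2)$. Put
$$
e_K=\mathrm{TV}(\mathbb P,\mathbb Q)=E_\pi[\mathrm{TV}(\Pi,K(\cdot\,|\,T_2))].
$$
Under both $\mathbb Q$ and $\iota\mathbb Q$, the conditional distribution of $\theta$ depends on the data only through $T_2$. Their distance therefore equals that of their $(\theta,T_2)$-marginals, which is at most $2e_K+o(1)$. It follows that
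$$
\mathrm{TV}(\mathbb P,\iota\mathbb P)\le4e_K+o(1),
$$
uniformly in $K$.

On the other hand, $\iota$ preserves Lebesgue measure in $\theta$. Hence
$$
\Lambda_\gamma:=\log\frac{d\mathbb P}{d(\iota\mathbb P)}=\Lambda+\frac{|\theta^\dagger|^2-|\theta|^2}{2\gamma^2},
$$
and the last term tends to $0$ in probability. Since $|\Lambda_\gamma|$ is invariant under $\iota$, we have $\mathrm{TV}(\mathbb P,\iota\mathbb P)=E_\pi\tanh(|\Lambda_\gamma|/2)$. Letting $\gamma\to\infty$, we conclude that
$$
\eta^*(T_2)\ge\tfrac14E\tanh(|\Lambda|/2).
$$
In the stated range of $p$, Lemma 4 applies with a small constant $\tau=c$ and gives $P[|\Lambda|>c\sigma_2]\ge1/2$. Thus $\eta^*(T_2)\ge c\min\{1,\sigma_2\}$. The remaining assertions follow from Theorem 1 and $\eta^*\le2\eta$. ∎

### Proof of Theorem 4(b)

Use the same prior. On $\mathcal A$, the distance between $\Pi^{\rm LSA}$ and $N_p(\tilde\theta,(n\hat G)^{-1})$ tends to $0$ in probability as $\gamma\to\infty$. The joint distribution of $\theta+\delta_n$ and $(X,\epsilon)$ is within $o(1)$ of a product measure.

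Redefine $\hat G=I_p$ outside $\mathcal A$, and let $\bar G$ be an independent copy of $\hat G$. Theorem 2 and the triangle inequality give
$$
\eta^*(T_1)\ge\tfrac12E\big[\mathrm{TV}\big(N_p(0,\hat G^{-1}),N_p(0,\bar G^{-1})\big)\big]-C\sigma_2.\tag{5.14}
$$
By Theorem 1.1 of Devroye, Mehrabian and Reddad (2018), the distance inside the expectation is at least
$$
\tfrac1{100}\min\{1,\|\bar G^{-1/2}\hat G\bar G^{-1/2}-I_p\|_F\}\ge\tfrac1{100}\min\{1,\|\hat G-\bar G\|_F/\|\bar G\|\}.
$$

Let $G_0=n^{-1}\sum_i\rho''(\epsilon_i)x_i^{\otimes2}$, and let $\bar G_0$ be the corresponding copy. Apply Lemma 2(b), with $k=2$, to
$$
\phi(z_i,t)=\chi(t)\{f_i(t)-f_i(0)-tf_i'(0)-t^2f_i''(0)/2\}.
$$
Its centering term vanishes by symmetry. Together with Lemma 1, this shows that, outside an event of probability $e^{-\lambda/2}$,
$$
\|\hat G\|\le C,\qquad\|\hat G-G_0\|_F\le C\sqrt p\,a^2\log n=C\sigma_1a\log n .
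$$
Moreover,
$$
E\|G_0-\bar G_0\|_F^2\ge\frac2n\{(\operatorname{tr}\Gamma)^2-\operatorname{tr}\Gamma^2\}\ge c\sigma_1^2,\qquad E\|G_0-\bar G_0\|_F^4\le C\sigma_1^4 .
$$
By the Paley–Zygmund inequality and (5.1), $\|\hat G-\bar G\|_F/\|\bar G\|\ge c\sigma_1$ with probability at least $c$. So (5.14) gives
$$
\eta^*(T_1)\ge c_2\min\{1,\sigma_1\}-C_3\sigma_2 .
$$
This proves the assertion if $2C_3\sigma_2\le c_2\min\{1,\sigma_1\}$. Otherwise $\sigma_2\ge c_2/(2C_3)$, because $\sigma_2=a\sigma_1$ and $a$ is small. In that case $\eta^*(T_1)\ge\eta^*(T_2)\ge c$ by Theorem 3. ∎

## 6 Point processes

Consider a Cox type process with intensity $\exp(\theta\cdot X_t)$, observed together with $X$ until its $n$-th event. The covariate process is constant between events. It is drawn independently from $\nu$ at time $0$ and after each event.

Let $x_i$ be its $i$-th value and $\tau_i$ the $i$-th waiting time. Then $\log\tau_i=(-x_i)\cdot\theta+\epsilon_i$, where $e^{\epsilon_i}$ is standard exponential. This is Example 2 with
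$$
\rho(u)=\alpha^{-1}e^{\alpha u}-u+\text{const}\tag{6.1}
$$
and $\alpha=1$. The derivatives of $\rho$ are unbounded, which costs logarithmic factors in our bounds.

**Proposition 1.** In Example 2, let $\rho$ be given by (6.1) with $\alpha\in\{1,2\}$. Suppose that $\nu$ is symmetric, satisfies Assumption 1, and has $\int x^{\otimes2}\nu(dx)\ge B^{-1}I_p$, with $B$ fixed. There is a universal $N$ such that, for all large $n$, for $\log^Nn\le p\le n/\log^Nn$ and for $k=1,2$, both $\eta(T_k)$ and $\eta^*(T_k)$ lie between
$$
(\log n)^{-N}\min\{1,\sigma_k\}\quad\text{and}\quad(\log n)^N\sigma_k,
$$
where $\sigma_1=p/\sqrt n$ and $\sigma_2=p^{3/2}/n$.

*Proof.* Define $u_n$ by $e^{\alpha u_n}=100\log n$. Let $e^{-\rho_n}$ be the probability density determined by
$$
\rho_n''(u)=\rho''(u)\,\chi((u-u_n-1)_+),\qquad\rho_n'=\rho'\ \text{ on }(-\infty,u_n+2].
$$
Then $\rho_n$ is convex and its derivatives of orders $1,\dots,5$ are $O(\log n)$. By convexity, both $e^{-\rho}$ and $e^{-\rho_n}$ give mass $O(n^{-40})$ to $(u_n,\infty)$. So the two regression models are within $n^{-30}$ in total variation, uniformly in $\theta$.

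The moments in Assumptions 3 and 4 for $\rho_n$ converge to those for $\rho$. Since $\rho'''=\alpha^2(\rho'+1)$ and $E\rho'(\epsilon_1)=0$, the minimum in Assumption 4 tends to $\alpha^4$. Hence the modified model satisfies Assumptions 1–4 with a constant of order $\log n$. The constants in Theorems 1, 3 and 4 depend polynomially on this constant, so the stated bounds hold for the modified model.

Suppose that $\max_i\epsilon_i\le u_n$ and that, in the modified model, $\mathcal A$ holds and $\max_i|x_i\cdot\delta_n|\le1$. Then the two log-likelihoods differ by a constant near the modified estimator. By concavity, the two models give the same $T_k$. By Lemma 1, this fails with probability $O(n^{-30})$.

It follows from (2.1) that the two values of $\eta^*(T_k)$ differ by $O(n^{-30})$. For $\eta(T_k)$, condition the factorized measures of the modified model on the event that the two statistics agree. This event does not involve $\theta$, so the conditioned measures factorize through the original $T_k$. The distance at most doubles, up to $O(n^{-30})$. Since $\sigma_k\ge1/n$ and $\eta^*\le2\eta$, the proposition follows. ∎

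## 7 Diffusion type processes

Consider the volatility regression model
$$
Y_t=\int_0^t\exp(\theta\cdot X_s)\,dw_s,\qquad t\in[0,1],
$$
where $w$ is a standard Wiener process and $X_s=x_i$ for $s\in((i-1)/n,i/n]$. The $x_i$ are independent with distribution $\nu$, and independent of $w$. We observe the $x_i$ and the increments $\Delta_iY=Y_{i/n}-Y_{(i-1)/n}$.

We have $\log|\sqrt n\,\Delta_iY|=x_i\cdot\theta+\epsilon_i$, where $\epsilon_i$ has density $e^{-\rho}$ with $\rho$ given by (6.1) and $\alpha=2$. The signs of the increments are independent of these variables, and their distribution is free of $\theta$. Proposition 1 therefore applies under the same conditions on $\nu$.

For this model and for that of Section 6, the critical dimension is thus $n^{2/3}$ when the observed information is kept and $n^{1/2}$ when it is discarded, up to logarithmic factors.
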